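# A Dichotomy for the Approximate-KKT Condition in Quasi-Equilibrium Problems with Analytic Constraint Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a quasi-equilibrium problem (QEP) may violate the Approximate Karush-Kuhn-Tucker condition (AKKT-QEP), and then the Augmented Lagrangian method of Bueno, Haeser, Lara and Rojas cannot converge to it. We determine the classes of constraints in which this never happens, among all classes generated by linear constraints and by real analytic families of functions whose parameters are arbitrary $C^1$ functions of the current point. AKKT-QEP holds at every solution in such a class if and only if two conditions are met. First, either no family has a gradient direction that depends on the parameter, or all families have reverse convex level sets. Second, in each family the critical points other than local maximizers do not fill an open set. The same classification holds for generalized Nash games, with local minimizers of nonconstant members in the second condition. In every other case we construct a problem with linear objective and nonempty compact constraint sets that has a solution violating AKKT-QEP.

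**Keywords:** Quasi-equilibrium problems; Generalized Nash equilibrium problems; Approximate-KKT conditions; Augmented Lagrangian methods; Reverse convex constraints.

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with $f(x,x)=0$, and let $K(x)=\{y: g(x,y)\le0\}$. We consider the quasi-equilibrium problem

$$\text{find } x\in K(x) \text{ such that } f(x,y)\ge0,\ \forall\,y\in K(x).\tag{QEP}$$

Quasi-variational inequalities and generalized Nash equilibrium problems (GNEPs) are special cases.

Building on methods for quasi-variational inequalities [12, 14], Bueno, Haeser, Lara and Rojas [7] proposed an Augmented Lagrangian method for (QEP). Its feasible limit points satisfy an Approximate-KKT condition, AKKT-QEP [7, Theorem 4.7]. In nonlinear programming, every local minimizer satisfies the corresponding condition [2]. This is false for GNEPs [8] and for QEPs [7, Example 3.1], so some solutions may be out of reach of the method.

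One therefore looks for classes of constraints in which no solution is lost. Two such classes are given in [7]: problems whose constraints all have the form

$$g_i(x,y)=g_i^1(x)g_i^2(y)+g_i^3(x),\tag{1.1}$$

and problems whose constraints all have the form

$$g_i(x,y)=\langle a_i(x),y\rangle-b_i(x).\tag{1.2}$$

A class of games with this property appears in [8], and further stationarity conditions for games are studied in [13]. As far as we know, it has not been determined how far these classes can be enlarged.

In this paper we answer this question for analytic families of constraints. Both (1.1) and (1.2) arise by fixing a family of functions of $y$ and letting its parameters depend arbitrarily on $x$. We call a real analytic family of this kind a *template*. For any collection of templates, used together with linear constraints with fixed coefficients, we give a necessary and sufficient condition for AKKT-QEP to hold at all solutions (Theorem 3.1). We do the same for games (Theorem 3.2). The main consequences are the following.

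- The classes in which no solution is lost are of two kinds, which we call *rigid* and *reverse convex*. They extend the analytic case of (1.1) and the class (1.2), respectively. The two kinds cannot be mixed.
- For constraints $\sum_{j=1}^r a_j(x)\psi_j(y)\le b(x)$, with arbitrary coefficients and analytic $\psi_j$ that are independent modulo constants, the value $r=1$ of (1.1) cannot be raised unless every $\psi_j$ is affine.
- Some classes lose no solution although they are covered neither by (1.1) nor by a constraint qualification. Here the proof uses Brouwer's theorem instead of a penalty argument.
- The answers for QEPs and for games coincide for convex templates, but not in general.

We also correct the statement on binary constraints in [7, Theorem 3.2]. All numbered references to [7] concern its version of January 2019.

Classifying problems by the set of allowed constraint types is an idea from Schaefer's dichotomy theorem [15]. The reverse convex alternative is related to the classical fact that concave constraints need no constraint qualification [3].

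Section 2 collects definitions and known tools, and Section 3 states the classification. The counterexamples are constructed in Section 4, and the positive results are proved in Section 5. Section 6 treats convex, separable, moving set and binary constraints.

## 2 Preliminaries

Norms are Euclidean, $B(z,r)$ is an open ball, and $a_+=\max\{0,a\}$. A point $\bar x$ is feasible if $\bar x\in K(\bar x)$, and then $A(\bar x)=\{i:g_i(\bar x,\bar x)=0\}$.

**Definition 2.1** ([7]). *A feasible point $\bar x$ satisfies AKKT-QEP if there are $x^k\to\bar x$ and $\lambda^k\in\mathbb R^m_+$ with*
$$\nabla_yf(x^k,x^k)+\sum_{i=1}^m\lambda^k_i\nabla_yg_i(x^k,x^k)\to0,\qquad \min\{-g_i(x^k,x^k),\lambda_i^k\}\to0\ \ \forall\, i.$$

The second limit is automatic for active constraints, and it means $\lambda_i^k\to0$ for the others. Hence, with $F=\nabla_yf(\bar x,\bar x)$, AKKT-QEP holds if and only if the residual

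$$R(x,\lambda)=F+\sum_{i\in A(\bar x)}\lambda_i\nabla_yg_i(x,x)\tag{2.1}$$

can be made arbitrarily small with $\lambda\ge0$ and $x$ arbitrarily close to $\bar x$.

In a GNEP, player $\nu$ controls a block $x^\nu$ of $x$ and has a $C^1$ cost $f_\nu$. The other blocks are denoted by $x^{-\nu}$. We identify the game with the QEP in which $f(x,y)=\sum_\nu[f_\nu(y^\nu,x^{-\nu})-f_\nu(x)]$ and each constraint of player $\nu$ depends only on $(x^{-\nu},y^\nu)$.

The *leading form* of a nonconstant analytic function $\psi$ at $z$ is the nonzero homogeneous term of lowest degree in the Taylor series of $\psi(z+\cdot)-\psi(z)$. A *ridge function* is a function of the form $h(\langle a,z\rangle)$. A *null set* is a set of Lebesgue measure zero.

We call a set *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, globally subanalytic. This covers every set described by a first-order formula involving polynomials and analytic functions restricted to compact boxes. We use the following known results.

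**(T1)** [9, 10, 11] Given finitely many definable subsets of $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into *cells* such that each given set is a union of cells. The cells are definable connected analytic submanifolds. They are graphs of analytic functions over the cells of such a partition of $\mathbb R^{n-1}$, or bands delimited by consecutive graphs.

**(T2)** [9] A definable subset of $\mathbb R^n$ has empty interior if and only if it is null, and if and only if its dimension is less than $n$. Closures and definable images do not increase dimension. A definable subset of a cell with empty relative interior has smaller dimension than the cell. We set $\dim\emptyset=-1$.

**(T3)** [9] If a coordinate projection of a definable set has nonempty interior, then the set has a $C^1$ section over some open ball.

**(T4)** (Łojasiewicz, see [5].) If $\psi$ is analytic near $\bar z$, there are $c>0$ and $\alpha\in(0,1)$ such that $\|\nabla\psi(z)\|\ge c|\psi(z)-\psi(\bar z)|^\alpha$ near $\bar z$.

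**(T5)** (Tietze–Nakajima, see [6].) A closed, connected and locally convex subset of $\mathbb R^n$ is convex.

## 3 Classes of Constraints and the AKKT-QEP Condition

**Definition 3.1.** *A template is a real analytic function $\varphi:\Theta\times\mathbb R^d\to\mathbb R$, where $\Theta\subseteq\mathbb R^p$ is nonempty, open and connected. Its members are the functions $\varphi_\theta=\varphi(\theta,\cdot)$. A constraint of type $\varphi$ has the form*

$$g_i(x,y)=\varphi(\theta(x),Ly+c)-b(x),\tag{3.1}$$

*where $\theta:\mathbb R^n\to\Theta$ and $b:\mathbb R^n\to\mathbb R$ are $C^1$, $c\in\mathbb R^d$, and $L\in\mathbb R^{d\times n}$ has rank $d$.*

Let $\mathcal L$ be a set of templates, possibly infinite and with different values of $p$ and $d$. We always allow the template $\varphi(\theta,z)=z$ with $d=1$, which gives the linear constraints $\langle a,y\rangle\le b(x)$.

The class $\mathrm{QEP}(\mathcal L)$ consists of all QEPs, in any dimension and with any $f$, whose constraints have these types. Its subclass $\mathrm{GNEP}(\mathcal L)$ consists of the games in which, for each constraint of player $\nu$, the maps $\theta$ and $b$ depend only on $x^{-\nu}$ and $Ly$ depends only on $y^\nu$. We say that AKKT-QEP is *necessary* on a class if it holds at every solution of every problem in the class.

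**Definition 3.2.** *A template $\varphi$ is said to be*

(a) *rigid, if $\nabla\varphi_\theta(z)$ and $\nabla\varphi_{\theta'}(z)$ are linearly dependent for all $\theta,\theta',z$;*

(b) *reverse convex, if every member $\psi$ satisfies*
$$\nabla\psi(z)\ne0,\ \ \langle\nabla\psi(z),u\rangle=0\ \Longrightarrow\ u^\top\nabla^2\psi(z)u\le0.\tag{3.2}$$

*We also define*
$$\begin{aligned}\mathcal C(\varphi)&=\{z:\ z\text{ is a critical point, but not a local maximizer, of some }\varphi_\theta\},\\ \mathcal M(\varphi)&=\{z:\ z\text{ is a local minimizer of some nonconstant }\varphi_\theta\}.\end{aligned}$$

By analyticity, $\mathcal M(\varphi)\subseteq\mathcal C(\varphi)$. The template $z$ is rigid and reverse convex and has no critical points, so it does not affect the conditions below. The template $\theta\psi(z)$ behind (1.1) is rigid. The template $\langle\theta,z\rangle$ behind (1.2) is reverse convex, and it is not rigid when $d\ge2$.

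Our main results are the following.

**Theorem 3.1.** *AKKT-QEP is necessary on $\mathrm{QEP}(\mathcal L)$ if and only if both of the following hold:*

(D) *all templates in $\mathcal L$ are rigid, or all templates in $\mathcal L$ are reverse convex;*

(C) *$\mathcal C(\varphi)$ has empty interior for every $\varphi\in\mathcal L$.*

**Theorem 3.2.** *AKKT-QEP is necessary on $\mathrm{GNEP}(\mathcal L)$ if and only if* (D) *holds together with*

(M) *$\mathcal M(\varphi)$ has empty interior for every $\varphi\in\mathcal L$.*

In all the counterexamples used to prove these theorems, $f$ is linear and $K(x)$ is nonempty and compact for every $x$. They are convex problems whenever the members of the templates are convex.

The next example shows the mechanism behind (D).

**Example 3.1.** Let $n=2$, $f(x,y)=x_1-y_1$, $g_1(x,y)=\|y\|^2-1$ and $g_2(x,y)=1-\langle x,y\rangle$. The first constraint has the form (1.1), and the second has the form (1.2). For $\bar x=(0,1)$ we have $K(\bar x)=\{\bar x\}$, so $\bar x$ is a solution. Both vectors $\nabla_yg_i(x,x)$ are multiples of $x$. Hence $\|R(x,\lambda)\|\ge |x_2|/\|x\|\to1$ as $x\to\bar x$, and AKKT-QEP fails.

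We close this section with the basic geometry of the two kinds of templates. Suppose that $\varphi$ is rigid and that a member $\psi$ has $\nabla\psi(z_0)\neq0$. Then, for each $\theta$,

$$\varphi_\theta=\Phi\circ\psi\ \text{ near }z_0,\quad\text{with }\Phi\text{ analytic in one variable.}\tag{3.3}$$

Indeed, in local analytic coordinates whose first coordinate is $\psi$, the other partial derivatives of $\varphi_\theta$ vanish.

**Lemma 3.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be analytic and satisfy* (3.2).

(a) *If $z$ and $z'$ are joined by a path on which $\psi\ge c$, then $\psi\ge c$ on $[z,z']$. In particular, the connected components of $\{\psi>c\}$ are convex.*

(b) *If $t=0$ is a strict local minimizer of $t\mapsto\psi(z+tu)$, then $z$ is a local minimizer of $\psi$.*

*Proof.* (a) Let $c'<c$ be a regular value of $\psi$. Near a boundary point, and in suitable orthonormal coordinates $(w,t)$, we have $\partial_t\psi>0$ and $\{\psi\ge c'\}=\{t\ge h(w)\}$. Differentiating $\psi(w,h(w))=c'$ twice in a direction $v$ gives

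$$u^\top\nabla^2\psi\,u+(\partial_t\psi)\,v^\top\nabla^2h\,v=0,\qquad u=(v,\langle\nabla h,v\rangle)\perp\nabla\psi.\tag{3.4}$$

Thus $h$ is convex, and $\{\psi\ge c'\}$ is locally convex. By (T5) its components are convex, so $\psi\ge c'$ on $[z,z']$. Sard's theorem allows us to let $c'\uparrow c$. The last assertion follows by taking the minimum of $\psi$ along a path in a component.

(b) For a small $t>0$, we have $\psi\ge\psi(z)$ on $[z-tu,z+tu]$ and on small balls around the two endpoints. By (a), $\psi\geq\psi(z)$ on every segment joining these balls. The midpoints of these segments fill a neighborhood of $z$. □

## 4 Solutions that Violate AKKT-QEP

In this section we prove the "only if" parts of both theorems. The first lemma builds a game in which, at every point near a solution, one of the two players has a descent direction compatible with all active gradients.

**Lemma 4.1.** *Let $\bar z\in\mathbb R^n$ and let $E\subseteq\mathbb R^n$ be a subspace. Consider finitely many functions $\gamma_i(s,y)=\varphi_i(\theta_i+se_i,L_iy)$, for $s\in\mathbb R$ near $0$, where $\varphi_i\in\mathcal L$, the $e_i$ are fixed vectors, and the $L_i$ have full row rank. Near $\bar z$, let $\sigma$ be a $C^1$ function with $\sigma(\bar z)=0$, and let $X$ be a continuous map into $E$ with $u:=X(\bar z)\ne0$. Assume that*

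(a) *$\bar z$ is an isolated point of $\{y\in\bar z+E:\gamma_i(0,y)\le\gamma_i(0,\bar z)\ \forall\, i\}$;*

(b) *$\langle\nabla_y\gamma_i(s,z),X(z)\rangle\le0$ for all $i$ and all $(s,z)$ near $(0,\bar z)$ with $s\ge\sigma(z)$.*

*Then some two-player game in $\mathrm{GNEP}(\mathcal L)$ has a solution that violates AKKT-QEP.*

*Proof.* Choose a polytope $P\subset\bar z+E$ that is a neighborhood of $\bar z$ in $\bar z+E$ and contains no other point of the set in (a). After multiplying $\sigma$ by a cutoff function equal to one near $\bar z$, we may assume that $\sigma$ is $C^1$ on $\mathbb R^n$ and takes only small values. Let player $\nu\in\{1,2\}$ solve

$$\min_{y^\nu}\ -\langle u,y^\nu\rangle\quad\text{s.t.}\quad y^\nu\in P,\quad\gamma_i(\sigma(x^{-\nu}),y^\nu)\le\gamma_i(\sigma(x^{-\nu}),\bar z)\ \ \forall\, i.$$

Each strategy set is compact and contains $\bar z$. At $\bar x=(\bar z,\bar z)$ both sets equal $\{\bar z\}$, so $\bar x$ is a solution.

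Let $x=(x^1,x^2)$ be near $\bar x$, and choose $\nu$ with $\sigma(x^\nu)\le\sigma(x^{-\nu})$. The inequalities describing $P$ that are active at $\bar z$ have gradients orthogonal to $E$. By (b), for every $\lambda\geq0$ the block $R^\nu$ of (2.1) satisfies
$$\langle R^\nu(x,\lambda),X(x^\nu)\rangle\le-\langle u,X(x^\nu)\rangle.$$
Since $X(x^\nu)\to u$ as $x\to\bar x$, we get $\|R(x,\lambda)\|\ge\|u\|/2$ near $\bar x$. □

**Proposition 4.1.** *If* (D) *fails, then AKKT-QEP is not necessary on $\mathrm{GNEP}(\mathcal L)$.*

*Proof.* There are templates $\varphi,\chi\in\mathcal L$, possibly equal, such that $\varphi$ is not reverse convex and $\chi$ is not rigid. The first has a member $\psi$, a point $z_1$ and a vector $u_1$ with
$$p_1:=\nabla\psi(z_1)\ne0,\qquad u_1\perp p_1,\qquad \alpha_1:=u_1^\top\nabla^2\psi(z_1)u_1>0.$$

For the second, take $z_2,\theta',\theta''$ such that $\nabla\chi_{\theta'}(z_2)$ and $\nabla\chi_{\theta''}(z_2)$ are independent. The unit vector $\nabla\chi_\theta(z_2)/\|\nabla\chi_\theta(z_2)\|$ is not constant for $\theta$ near $\theta'$, since otherwise the analytic map $\theta\mapsto\nabla\chi_\theta(z_2)\wedge\nabla\chi_{\theta'}(z_2)$ would vanish identically. Hence there are $\theta_2,e,u_2$ with
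$$p_2:=\nabla\chi_{\theta_2}(z_2)\neq0,\qquad u_2\perp p_2,\qquad \frac{d}{ds}\Big|_{s=0}\langle\nabla\chi_{\theta_2+se}(z_2),u_2\rangle<0.$$
Put $\alpha_2=u_2^\top\nabla^2\chi_{\theta_2}(z_2)u_2$, and rescale $u_1$ so that $\alpha_1+\alpha_2>0$.

On the product space, with $y=(y',y'')$, set
$$\gamma_1(s,y)=\psi(y'),\qquad\gamma_2(s,y)=\chi(\theta_2+se,y''),\qquad\bar z=(z_1,z_2),$$
$$u=(u_1,u_2),\qquad w=\Big(\frac{p_1}{\|p_1\|^2},-\frac{p_2}{\|p_2\|^2}\Big),\qquad E=\operatorname{span}\{u,w\}.$$
For $y=\bar z+tu+\tau w$ we have
$$\begin{aligned}\gamma_1(0,y)-\gamma_1(0,\bar z)&=\tau+\tfrac12\alpha_1t^2+O(|t\tau|+\tau^2+|t|^3),\\ \gamma_2(0,y)-\gamma_2(0,\bar z)&=-\tau+\tfrac12\alpha_2t^2+O(|t\tau|+\tau^2+|t|^3).\end{aligned}$$
If $(t,\tau)$ is small and both expressions are nonpositive, then $\tau=O(t^2)$. Adding them gives $\frac12(\alpha_1+\alpha_2)t^2+O(|t|^3)\le0$, so $t=\tau=0$. This is assumption (a) of Lemma 4.1.

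Near $\bar z$, define
$$X(z)=u-\frac{\langle\nabla_y\gamma_1(0,z),u\rangle}{\langle\nabla_y\gamma_1(0,z),w\rangle}\,w,\qquad h(s,z)=\langle\nabla_y\gamma_2(s,z),X(z)\rangle.$$
Then $X(\bar z)=u$ and $X(z)\perp\nabla_y\gamma_1(s,z)$. Moreover, $h(0,\bar z)=0$ and $\partial_sh(0,\bar z)<0$. The implicit function theorem gives a $C^1$ function $\sigma$ with $\sigma(\bar z)=0$ and $h(\sigma(z),z)=0$. Locally, $h(s,z)\le0$ for $s\ge\sigma(z)$. This is assumption (b). □

**Proposition 4.2.** *If* (M) *fails, then AKKT-QEP is not necessary on $\mathrm{GNEP}(\mathcal L)$.*

*Proof.* Let $\mathcal M(\varphi)$ have nonempty interior, and write $\pi(\theta,z)=z$. For $u\in\mathbb Q^d$, let $S_u$ be the set of pairs $(\theta,z)$ such that $t=0$ is a strict local minimizer of $\varphi_\theta(z+tu)$. At a local minimizer of a nonconstant member, the leading form has even degree and is positive at some rational $u$. Thus $\mathcal M(\varphi)\subseteq\bigcup_u\pi(S_u)$, and some $\pi(S_u)$ is not null.

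Use linear coordinates $z=(w,t)$ in which this $u$ is the last basis vector. Choose an open box $Q$, with compact closure in $\Theta\times\mathbb R^d$, such that $\pi(S_u\cap Q)$ is not null. Apply (T1), with $t$ as last coordinate, to the subsets of $Q$ on which $\partial_t\varphi$ is positive, negative and zero. Since $\partial_t\varphi\not\equiv0$, it has a constant nonzero sign on each open cell in $Q$.

Consider the cells in $Q$ that are graphs $t=\tau(\theta,w)$ over open cells. Call such a graph a *valley* if $\partial_t\varphi<0$ on the band just below it and $\partial_t\varphi>0$ on the band just above it.

Every $(\theta,w,t)\in S_u\cap Q$ is a limit of points of valleys. Indeed, $\varphi(\theta,w,t\pm\delta)>\varphi(\theta,w,t)$ for small $\delta>0$. These inequalities persist at nearby pairs $(\theta',w')$, which can be taken in an open cell. Then $\varphi(\theta',w',\cdot)$ has a local minimizer in $(t-\delta,t+\delta)$, and the corresponding point lies on a valley.

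Suppose that $\nabla_\theta\tau\equiv0$ for every valley. Then each map $(\theta,w)\mapsto(w,\tau(\theta,w))$ has rank $d-1$, so its image is null. By (T2), the closures of these finitely many images are null. They cover $\pi(S_u\cap Q)$, which is a contradiction.

Hence, for some valley, there are $(\bar\theta,\bar w)$ and $e$ with $\langle\nabla_\theta\tau(\bar\theta,\bar w),e\rangle>0$. Put
$$\bar z=(\bar w,\tau(\bar\theta,\bar w)),\qquad\gamma(s,y)=\varphi(\bar\theta+se,y),\qquad E=\mathbb Ru,\qquad X\equiv u,$$
and define $\sigma(w,t)$ near $\bar z$ implicitly by $\tau(\bar\theta+\sigma e,w)=t$. Assumption (a) of Lemma 4.1 holds by the definition of a valley. Near $(0,\bar z)$, the inequality $s\ge\sigma(w,t)$ gives $t\le\tau(\bar\theta+se,w)$, and hence $\partial_t\varphi(\bar\theta+se,w,t)\le0$. This is assumption (b). □

The last construction is not a game. It extends the idea of [7, Example 3.1].

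**Proposition 4.3.** *Let $\varphi$ be rigid or reverse convex, and let $\mathcal C(\varphi)$ have nonempty interior. Then AKKT-QEP fails at a solution of a QEP in $\mathbb R^d$ whose constraints are one constraint of type $\varphi$ and fixed linear constraints.*

*Proof.* Cover $\Theta\times\mathbb R^d$ by countably many compact boxes. The pairs $(\theta,z)$ in one of them contribute a non-null part of $\mathcal C(\varphi)$. By (T2) and (T3), there are an open ball $U$ and a $C^1$ map $\vartheta:U\to\Theta$ such that each $z\in U$ is a critical point, but not a local maximizer, of $\varphi_{\vartheta(z)}$.

We claim that there are $\bar x\in U$ and $u\neq0$ such that $h=\varphi_{\vartheta(\bar x)}$ satisfies
$$h(\bar x+tu)>h(\bar x)\quad\text{for all small }t>0.\tag{4.1}$$

If $\varphi$ is rigid, fix a nonconstant member $\psi$ and take $\bar x\in U$ with $\nabla\psi(\bar x)\ne0$. By (3.3), $h=\Phi\circ\psi$ near $\bar x$, and $\Phi$ has no local maximum at $\psi(\bar x)$. So one of $u=\pm\nabla\psi(\bar x)$ works.

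If $\varphi$ is reverse convex, take any $\bar x\in U$. By (T1), the set $\{h>h(\bar x)\}\cap U$ has finitely many components. Hence $\bar x$ lies in the closure of a component $\Omega$ of $\{h>h(\bar x)\}$. This component is open and convex by Lemma 3.1, so any $u\in\Omega-\bar x$ works.

Let $\theta(x)=\vartheta(\bar x+\zeta(x)(x-\bar x))$, where $\zeta:\mathbb R^d\to[0,1]$ is smooth, supported in $U$ and equal to one near $\bar x$. Take $f(x,y)=\langle u,x-y\rangle$ and
$$K(x)=\{y\in[\bar x-\delta u,\bar x+\delta u]:\ \varphi(\theta(x),y)\le\varphi(\theta(x),\bar x)\}.$$
For small $\delta>0$, (4.1) shows that $\bar x$ is a solution. For $x$ near $\bar x$, the constraint of type $\varphi$ has zero $y$-gradient at $(x,x)$, and the active linear constraints have gradients orthogonal to $u$. Therefore $\langle R(x,\lambda),u\rangle=-\|u\|^2$ for all $\lambda$. □

Since $\mathrm{GNEP}(\mathcal L)\subseteq\mathrm{QEP}(\mathcal L)$, these three propositions prove the "only if" parts of Theorems 3.1 and 3.2.

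**Remark 4.1.** By [7, Theorem 4.7], none of the solutions constructed above is a limit point of the Augmented Lagrangian method of [7]. This holds for every starting point, every choice of parameters and every choice of the penalized constraints.

## 5 Necessity of AKKT-QEP in the Remaining Classes

We first study a single template near a point. Until the end of Section 5.2, $\varphi$ is a template for which $\mathcal M(\varphi)$ has empty interior, $(\bar\theta,\bar z)$ is fixed, and $\psi=\varphi_{\bar\theta}$ is nonconstant. Let $B$ be an open ball centered at $\bar z$ on which (T4) holds, and set
$$B^+=\{z\in B:\psi(z)>\psi(\bar z)\}.$$
Note that $\nabla\psi\ne0$ on $B^+$.

**Lemma 5.1.** *There is an open neighborhood $N$ of $\bar\theta$ such that, for each $\theta\in N$, the function $\varphi_\theta$ is nonconstant and the set $Z_\theta$ of its local minimizers in $B^+$ has dimension at most $d-2$.*

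*Proof.* Let $N_0\subset\Theta$ be a compact box around $\bar\theta$ on which all members are nonconstant. The set $\bigcup_{\theta\in N_0}Z_\theta$ is definable and contained in $\mathcal M(\varphi)$. It is therefore a finite union of cells $\Gamma_j\subset B^+$ of dimension at most $d-1$.

Pick $z_j\in\Gamma_j$. Since $\nabla\psi(z_j)\ne0$, we have $\nabla\varphi_\theta(z_j)\ne0$ for all $j$ and all $\theta$ in some open neighborhood $N\subset N_0$ of $\bar\theta$. For such $\theta$, the analytic function $\|\nabla\varphi_\theta\|^2$ does not vanish identically on the connected manifold $\Gamma_j$. Its zero set in $\Gamma_j$ thus has empty relative interior, and by (T2) it has dimension at most $d-2$. These zero sets cover $Z_\theta$. □

### 5.1 Rigid Templates

**Lemma 5.2.** *Let $\varphi$ be rigid. For all $(\theta,z)$ near $(\bar\theta,\bar z)$ with $\psi(z)>\psi(\bar z)$, the vector $\nabla\varphi_\theta(z)$ is a nonnegative multiple of $\nabla\psi(z)$, and $z$ is not a local maximizer of $\varphi_\theta$.*

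*Proof.* On $N\times B^+$ we can write $\nabla\varphi_\theta(z)=\kappa(\theta,z)\nabla\psi(z)$, where $\kappa$ is analytic and $\kappa(\bar\theta,\cdot)=1$. Let $3r$ be the radius of $B$. For $z\in B^+\cap B(\bar z,r)$, solve
$$\zeta'=\nabla\psi(\zeta)/\|\nabla\psi(\zeta)\|^2,\qquad\zeta(0)=z.$$
Then $\psi(\zeta(t))=\psi(z)+t$. The curve cannot stay forever in the compact subset $\{\|\cdot-\bar z\|\le2r,\ \psi\ge\psi(z)\}$ of $B^+$, so it reaches the sphere of radius $2r$ at a first time $T$. By (T4),
$$r\le\int_0^T\frac{dt}{\|\nabla\psi(\zeta(t))\|}\le\frac{T^{1-\alpha}}{c(1-\alpha)}.$$
Hence $T\ge\eta$ for some $\eta>0$ independent of $z$, and $\zeta(T)$ lies in the compact set
$$\{z':\|z'-\bar z\|=2r,\ \psi(z')\ge\psi(\bar z)+\eta\}\subset B^+.$$
Shrink $N$ so that $\kappa(\theta,\cdot)>0$ on this set for all $\theta\in N$.

Suppose that $\kappa(\theta,z)<0$. Then the analytic function $t\mapsto\kappa(\theta,\zeta(t))$ changes sign from negative to positive at some $t_0\in(0,T)$. Near $\zeta(t_0)$, (3.3) gives $\varphi_\theta=\Phi\circ\psi$ and $\kappa(\theta,\cdot)=\Phi'\circ\psi$. So $\Phi$ has a local minimum at $\psi(\zeta(t_0))$, and $Z_\theta$ contains a piece of a level hypersurface of $\psi$. This contradicts Lemma 5.1.

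Thus $\kappa(\theta,\cdot)\ge0$ on the open set $B^+\cap B(\bar z,r)$. At each point of this set, the function $\Phi$ in (3.3) is analytic, nonconstant and nondecreasing. It is therefore strictly increasing, which gives the last assertion. □

### 5.2 Reverse Convex Templates

Here the direction of the gradient may depend on $\theta$. We show that, near a ray along which $\psi$ increases, this direction varies continuously, even across critical points, and makes an acute angle with the ray.

**Lemma 5.3.** *Let $\varphi$ be reverse convex, and suppose that $\psi(\bar z+tv)>\psi(\bar z)$ for all small $t>0$. Then there are open neighborhoods $N'$ of $\bar\theta$ and $V$ of $v$, a number $t_0>0$, an open set $W\supseteq\{\bar z+tv':v'\in V,\ 0<t<t_0\}$, and a continuous field $\xi$ of unit vectors on $N'\times W$ such that, for all $(\theta,z)\in N'\times W$:*

(a) *$\nabla\varphi_\theta(z)=\|\nabla\varphi_\theta(z)\|\,\xi(\theta,z)$;*

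(b) *$\langle\xi(\theta,z),v'\rangle>0$ for all $v'\in V$;*

(c) *$z$ is not a local maximizer of $\varphi_\theta$.*

*Proof.* Let $\Omega$ be the component of $\{\psi>\psi(\bar z)\}$ that contains $\bar z+tv$ for small $t>0$. It is open and convex, and $\bar z$ lies in its closure. By analyticity, $\langle\nabla\psi(\bar z+tv),v\rangle>0$ for small $t>0$. Rescaling $v$, we may assume that this holds at $t=1$ and that $\bar z+v\in\Omega\cap B$.

For $\delta>0$, put
$$V=B(v,\delta),\qquad W=\Omega\cap B(\bar z,\delta),\qquad D=B(\bar z+v,2\delta).$$
Choose $\delta$ and $N'\subseteq N$ so small that $W\cup D\subset\Omega\cap B$ and
$$\langle\nabla\varphi_\theta(z'),z'-z\rangle>0\qquad\forall\,\theta\in N',\ z\in W,\ z'\in D.\tag{5.1}$$
By convexity, all these segments $[z,z']$ lie in $B^+$. Also, since $\bar z+V\subset\Omega$, the set $W$ contains the required points for some $t_0>0$.

*Step 1: monotonicity.* We claim that $\varphi_\theta$ increases strictly along $[z,z']$ for all $\theta,z,z'$ as in (5.1).

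First let $z\notin Z_\theta$. The union of the rays from $z$ through points of $Z_\theta$ is definable, and it has dimension at most $d-1$ by Lemma 5.1. So $[z,z']$ misses $Z_\theta$ for a dense set of $z'\in D$. On such a segment, the derivative of $\varphi_\theta$ is analytic, and it is positive at $z'$. If it were negative somewhere, the restriction of $\varphi_\theta$ would have an interior strict local minimizer. By Lemma 3.1(b), this point would belong to $Z_\theta$. Hence the derivative is nonnegative.

By continuity, the derivative is nonnegative on all the segments. By (5.1) and analyticity, the increase is strict. This proves the claim and (c). Taking $z'=z+v'$, we also get
$$\langle\nabla\varphi_\theta(z),v'\rangle\ge0\qquad\forall\,\theta\in N',\ z\in W,\ v'\in V.\tag{5.2}$$

*Step 2: a supporting inequality.* Let $z,\hat z\in W$ satisfy $\varphi_\theta(\hat z)\ge\varphi_\theta(z)$. By Step 1, $\varphi_\theta\ge\varphi_\theta(z)$ on the broken line from $z$ to $\hat z$ through $\bar z+v$. By Lemma 3.1(a), the same holds on $[z,\hat z]$. Therefore
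$$\langle\nabla\varphi_\theta(z),\hat z-z\rangle\ge0.\tag{5.3}$$

*Step 3: continuity of the direction.* The unit gradient $\xi=\nabla\varphi_\theta(z)/\|\nabla\varphi_\theta(z)\|$ is defined on a dense subset of $N'\times W$. We show that it has a limit at every $(\theta_0,z_0)\in N'\times W$.

Let $H$ be the leading form of $\varphi_{\theta_0}$ at $z_0$, and choose $v'\in V$ with $H(v')\ne0$. By (5.2), the function $t\mapsto\varphi_{\theta_0}(z_0+tv')$ is nondecreasing near $0$. So $H$ has odd degree.

Let $\xi_0$ be a limit of $\xi(\theta_k,z_k)$ with $(\theta_k,z_k)\to(\theta_0,z_0)$. If $H(e)>0$, then for a small $t>0$ the point $\hat z=z_0+te$ lies in $W$ and satisfies $\varphi_{\theta_k}(\hat z)>\varphi_{\theta_k}(z_k)$ for large $k$. Passing to the limit in (5.3), after normalization, gives $\langle\xi_0,e\rangle\ge0$. Since $H$ is odd, it follows that
$$H(e)\,\langle\xi_0,e\rangle\ge0\qquad\forall\,e\in\mathbb R^d.$$
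If a different unit vector $\xi_1$ had the same property, $H$ would vanish on the nonempty open set $\{e:\langle\xi_0,e\rangle>0>\langle\xi_1,e\rangle\}$. This is impossible, so $\xi_0$ is unique.

Thus $\xi$ extends continuously to $N'\times W$, and (a) holds. By (5.2), $\langle\xi,\cdot\rangle\ge0$ on $V$. Since $V$ is open and $\xi\ne0$, we obtain (b). □

### 5.3 End of the Proofs of Theorems 3.1 and 3.2

Assume (D). Let $\bar x$ solve a problem in $\mathrm{QEP}(\mathcal L)$ under (C), or a problem in $\mathrm{GNEP}(\mathcal L)$ under (M). In both cases (M) holds, so the lemmas above apply. Write the constraints as
$$g_i(x,y)=\varphi_i(\theta_i(x),z_i(y))-b_i(x),\qquad z_i(y)=L_iy+c_i.$$
Let $\psi_i=\varphi_i(\theta_i(\bar x),\cdot)$, and let $I$ be the set of $i\in A(\bar x)$ for which $\psi_i$ is nonconstant. For $i\notin I$, we have $g_i(\bar x,y)\le0$ for all $y$ near $\bar x$. For $i\in I$, we have $g_i(\bar x,y)=\psi_i(z_i(y))-\psi_i(z_i(\bar x))$.

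*An exceptional null set.* Let $G$ be the set of points $x$ near $\bar x$ such that, for some $i\in I$, the point $z_i(x)$ is a critical point but not a local maximizer of $\varphi_i(\theta_i(x),\cdot)$. We claim that $G$ is null.

Under (C), each $\mathcal C(\varphi_i)$ is a countable union of definable sets with empty interior, so it is null. The claim follows because $G\subseteq\bigcup_iz_i^{-1}(\mathcal C(\varphi_i))$ and each $L_i$ is surjective.

In a game, let constraint $i\in I$ belong to player $\nu$, and fix $x^{-\nu}$ near $\bar x^{-\nu}$. Then $\varphi_i(\theta_i(x),\cdot)$ is a nonconstant analytic function that does not depend on $x^\nu$. So $z_i(x)$ is critical only for a null set of $x^\nu$, and Fubini's theorem gives the claim.

*The rigid case.* We use the penalty argument of [2], keep the sign information as in [1, 4], and rescale the multipliers as in [7, Theorem 3.1].

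Let $y^k$ minimize
$$f(\bar x,y)+\|y-\bar x\|^2+\frac k2\sum_{i\in I}g_i(\bar x,y)_+^2$$
over a small closed ball centered at $\bar x$. The minimum is at most zero. Hence every limit point $y$ of $\{y^k\}$ lies in $K(\bar x)$ and satisfies $f(\bar x,y)+\|y-\bar x\|^2\le0$. It follows that $y^k\to\bar x$. With $\mu_i^k=k\,g_i(\bar x,y^k)_+$, stationarity gives
$$F+\sum_{i\in I}\mu_i^k\nabla_yg_i(\bar x,y^k)\to0.$$

Move $y^k$ to a point $x^k\notin G$, so slightly that $x^k\to\bar x$, this limit is preserved, and $g_i(\bar x,x^k)>0$ whenever $\mu_i^k>0$. For these indices and large $k$, Lemma 5.2 gives
$$\nabla_yg_i(x^k,x^k)=\kappa_i^k\,\nabla_yg_i(\bar x,x^k),\qquad\kappa_i^k\ge0.$$
The last assertion of that lemma and $x^k\notin G$ show that $\kappa_i^k>0$. Set $\lambda_i^k=\mu_i^k/\kappa_i^k$ for these indices and $\lambda_i^k=0$ otherwise. Then $R(x^k,\lambda^k)\to0$.

*The reverse convex case.* Fix $\epsilon>0$, and let
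$$\Sigma=\{e:\|e\|=1,\ \langle F,e\rangle\le-\epsilon\}.$$
For $e\in\Sigma$ and small $t>0$, we have $f(\bar x,\bar x+te)<0$, and so $\bar x+te\notin K(\bar x)$. By analyticity in $t$, there is a single index $i\in I$ with $g_i(\bar x,\bar x+te)>0$ for all small $t>0$. Lemma 5.3 then applies to $\varphi_i$ at $(\theta_i(\bar x),z_i(\bar x))$, with $v=L_ie$. It provides the field $x\mapsto L_i^\top\xi(\theta_i(x),z_i(x))$.

By compactness, we obtain finitely many relatively open subsets $U_j$ of the unit sphere covering $\Sigma$, indices $i(j)\in I$, a radius $r\in(0,\epsilon)$, and bounded continuous fields $q_j$ on $O_j=\{\bar x+te:e\in U_j,\ 0<t<2r\}$ such that:

- $\langle q_j(x),x-\bar x\rangle>0$ on $O_j$, by Lemma 5.3(b);
- $q_j(x)$ is a positive multiple of $\nabla_yg_{i(j)}(x,x)$ on $O_j\setminus G$, by Lemma 5.3(a) and (c).

Choose continuous functions $\omega_j\ge0$ on the sphere, with compact support in $U_j$, such that $\sum_j\omega_j>0$ on $\Sigma$. For $x=\bar x+te$ with $\|e\|=1$ and $0<t<2r$, define
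$$Y(x)=t\sum_j\omega_j(e)\,q_j(x),$$
where terms with $e\notin U_j$ are zero. With $Y(\bar x)=0$, the field $Y$ is continuous on $B(\bar x,2r)$. For $\rho>0$, let
$$T(x)=F+\frac\epsilon r(x-\bar x)+\rho Y(x).$$
At $x=\bar x+re$ we have
$$\langle T(x),e\rangle=\langle F,e\rangle+\epsilon+\rho\langle Y(x),e\rangle.$$
This is positive for $e\notin\Sigma$. Since $\langle Y(x),e\rangle$ is bounded away from zero for $e\in\Sigma$, it is also positive there when $\rho$ is large.

By Brouwer's theorem, $T$ has a zero $x\in B(\bar x,r)$, and then $\|F+\rho Y(x)\|\le\epsilon$. Since $G$ is null, there is $x'\in B(\bar x,r)\setminus G$ with $\|F+\rho Y(x')\|\le2\epsilon$. The vector $\rho Y(x')$ is a nonnegative combination of the active gradients $\nabla_yg_i(x',x')$. So $\|R(x',\lambda)\|\le2\epsilon$ for some $\lambda\ge0$. As $\epsilon$ was arbitrary, AKKT-QEP holds at $\bar x$. □

## 6 Special Classes of Constraints

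The following observation makes the conditions explicit in several cases.

**Lemma 6.1.** *An analytic function $\psi:\mathbb R^d\to\mathbb R$ satisfies* (3.2) *with equality if and only if it is a ridge function.*

*Proof.* Ridge functions clearly satisfy the equality. Conversely, let $\psi$ be nonconstant. By (3.4), the level set through a regular point is locally a hyperplane. By analyticity, $\psi$ is constant on the whole hyperplane. Two such hyperplanes with different values are disjoint, hence parallel. Two with the same value are parallel to a third one with a different value. So all gradients of $\psi$ lie on one line. □

### 6.1 Convex and Separable Constraints

**Corollary 6.1.** *Suppose that all members of all templates in $\mathcal L$ are convex. Then AKKT-QEP is necessary on $\mathrm{QEP}(\mathcal L)$ if and only if it is necessary on $\mathrm{GNEP}(\mathcal L)$. This happens if and only if* (M) *holds and either all templates are rigid or all members are ridge functions.*

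*Proof.* For convex members, $\mathcal C(\varphi)=\mathcal M(\varphi)$, and (3.2) can only hold with equality. □

Call a template *separable of rank $r\geq1$* if $\varphi(\theta,z)=\sum_{j=1}^r\theta_j\psi_j(z)$, with $\Theta=\mathbb R^r$ and $1,\psi_1,\dots,\psi_r$ linearly independent. For such templates, the only possible enlargement of (1.1) and (1.2) is the addition of ridge constraints of rank one to (1.2).

**Corollary 6.2.** *For a set $\mathcal L$ of separable templates, the following are equivalent:*

(a) *AKKT-QEP is necessary on $\mathrm{QEP}(\mathcal L)$;*

(b) *AKKT-QEP is necessary on $\mathrm{GNEP}(\mathcal L)$;*

(c) *all templates have rank one, or each template is either affine in $z$ or of rank one with $\psi_1$ a ridge function.*

*Proof.* An affine template has $\mathcal C(\varphi)=\emptyset$. For rank one, $\mathcal C(\varphi)$ lies in the critical set of $\psi_1$, which is null. Hence (c) implies (a) by Theorem 3.1, and (a) clearly implies (b).

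Assume (b), so that (D) and (M) hold. We first show that every rigid template in $\mathcal L$ has rank one. Otherwise, $\psi_2=\Phi\circ\psi_1$ near a regular point of $\psi_1$, and $\Phi$ is not affine by linear independence. Each $z$ in the nonempty open set where $\Phi''(\psi_1(z))\ne0$ is then a local minimizer of one of the nonconstant members $\pm[\psi_2-\Phi'(\psi_1(z))\psi_1]$. This contradicts (M).

It remains to consider the case in which all templates are reverse convex. Applying (3.2) to $\pm\varphi_\theta$ and using Lemma 6.1, we see that all members are ridge functions. A template of rank at least two is not rigid. So, for each nonconstant member $h_1(\langle a_1,z\rangle)$, it has another one, $h_2(\langle a_2,z\rangle)$, with $a_1,a_2$ independent. Their sum is a ridge function. Hence $h_1'(s)a_1+h_2'(t)a_2$ stays on a fixed line through the origin for all $(s,t)\in\mathbb R^2$. This forces $h_1'$ to be constant, so the template is affine. □

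**Example 6.1.** The function $(z_1z_2)^2$ is critical only on the coordinate axes. It satisfies (3.2), because its logarithm is concave on each open quadrant. By Theorem 3.1, the constraints $(y_iy_j)^2\le b(x)$, $i\neq j$, may be combined with (1.2), and with any templates whose members are concave, without losing solutions. The KKT conditions can fail in this class, as they do when minimizing $y_1$ subject to $y_1=y_2$ and $(y_1y_2)^2\le0$.

In contrast, $z_1z_2$ violates (3.2) at $z=(1,-1)$ with $u=(1,1)$. So combining the constraints $y_iy_j\le b(x)$ with (1.2) does lose solutions.

### 6.2 The Moving Set Case

Constraints of the form $q(y-c(x))\le b(x)$ correspond to the template $\varphi(\theta,z)=q(z-\theta)$ with $\Theta=\mathbb R^d$.

**Corollary 6.3.** *Let $q$ be analytic and nonconstant. AKKT-QEP is necessary on $\mathrm{QEP}(\{\varphi\})$ if and only if $q$ satisfies* (3.2) *and all its critical points are local maximizers. For convex $q$, this means that $q(z)=h(\langle a,z\rangle)$ with $h'>0$.*

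*Proof.* If $\varphi$ is rigid, all gradients of $q$ are parallel, so $q$ is a ridge function and satisfies (3.2). Thus (D) is equivalent to (3.2) for $q$. The set $\mathcal C(\varphi)$ is empty if all critical points of $q$ are local maximizers, and it equals $\mathbb R^d$ otherwise. The convex case follows from Lemma 6.1, since critical points of a convex function are minimizers. □

**Example 6.2.** For $\varphi(\theta,z)=(z-\theta)^3$, we have $\mathcal M(\varphi)=\emptyset$ and $\mathcal C(\varphi)=\mathbb R$. So AKKT-QEP is necessary on $\mathrm{GNEP}(\{\varphi\})$, but not on $\mathrm{QEP}(\{\varphi\})$.

### 6.3 The Binary Constraints Case

A constraint is binary if it depends on a single pair $(x_j,y_j)$. According to [7, Theorem 3.2], AKKT-QEP holds at all solutions of problems with binary constraints. That statement needs an additional hypothesis, since the counterexample $\frac12(x-y)^2\le0$ of [7, Example 3.1] is itself binary. The rescaling of multipliers in its proof breaks down when the derivative at $(x^k,x^k)$ vanishes or has the opposite sign. For analytic templates, the exact hypothesis is (C).

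**Corollary 6.4.** *Let all templates in $\mathcal L$ have $d=1$. Consider the QEPs whose constraints are bounds on the variables and binary constraints $\varphi(\theta(x_j),y_j)\le b(x_j)$, with $\varphi\in\mathcal L$ and $\theta,b$ of class $C^1$. AKKT-QEP is necessary on this class if and only if* (C) *holds.*

*Proof.* Every template with $d=1$ is rigid, so sufficiency follows from Theorem 3.1. If (C) fails, the problem of Proposition 4.3 is one-dimensional and belongs to the class. □

Our last example shows that analyticity cannot be replaced by smoothness in Theorem 3.1.

**Example 6.3.** Let $\beta,\eta\in C^\infty(\mathbb R)$ be nonnegative, with $\beta>0$ exactly on $(1,2)$ and $\eta>0$ exactly on $(-1,1)$. The function
$$\varphi(\theta,z)=\sum_{k\ge1}2^{-k^2}\eta(2^k\theta)\int_0^z\beta(2^kt)\,dt$$
is $C^\infty$, and it satisfies (D) because $d=1$. On each interval $(2^{-k},2^{1-k})$, a member is either constant or has positive derivative. It is also constant on $(-\infty,0)$ and on $(1,\infty)$. Hence $\mathcal C(\varphi)$ is countable.

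Take $g=\varphi$ and $f(x,y)=x-y$. Then $K(0)=(-\infty,0]$, so $0$ is a solution. But $\partial_yg(x,x)=0$ for all $x$, so AKKT-QEP fails.

## 7 Conclusion

We determined the classes generated by analytic templates and linear constraints on which AKKT-QEP is a necessary condition, both for QEPs and for games. There are two obstructions. One is the presence of both a level set with positive curvature in some direction and a gradient that rotates with the parameter. The other is an open set filled by critical points other than local maximizers or, for games, by local minimizers of nonconstant members. If either occurs, the class contains a solution that no method whose feasible limit points satisfy AKKT-QEP can approach.

The classification assumes that the parameters may depend arbitrarily on $x$. When this dependence is restricted, for example by shared constraints in a game, the positive results still apply, but the conditions need not be necessary.
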